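# Contextual Bandits with Latent State Dynamics: Minimax Regret without Belief Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits in which a hidden Markov chain drives both contexts and rewards. Li and Stoltz (2026) obtained a pseudo-regret of order $T^{7/8}$, assuming that the filter forgets its initial condition and that the beliefs over hidden states can be estimated from the contexts. We remove the second assumption, weaken the first, and reach the optimal order $\sqrt T$. With $H$ hidden states, $X$ contexts, $K$ actions, features of dimension $d$ and forgetting time $\tau$, our pseudo-regret is, with high probability,

$$\widetilde O\Bigl(\sqrt{(\min\{K,d\}+\tau)\,H\,(H+X+d)\,T}\Bigr),$$

whether or not the hidden Markov model is identifiable. The expected regret in actual rewards satisfies the same bound without $\tau$, for every hidden Markov model. Both bounds are minimax optimal up to logarithmic factors when $K$ is bounded, and also when $\min\{K,d\}\le H\le X$ and $d\le X$. Our strategy is not computationally efficient. No strategy with these guarantees is, if learning parities with noise is hard.

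## 1. Introduction and Related Works

In linear contextual bandits (Chu et al., 2011; Abbasi-Yadkori et al., 2011), mean rewards are linear in known features of the context and action. We consider the extension in which the linear parameter depends on an unobserved Markovian state. This state also emits the contexts, which therefore follow a hidden Markov model [HMM]. The learner competes with an oracle that knows all parameters and acts on its *belief*, the posterior law of the current state given the contexts.

**Motivation.** Existing strategies first recover the beliefs from the contexts and then regress rewards on them. The first step may be impossible. Take two i.i.d. uniform states, and let them emit uniformly on the two halves of an unknown partition of the context set. The contexts are then i.i.d. uniform whatever the partition, although the partition determines the beliefs and the best actions. We ask what regret is achievable when such models are allowed.

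**Specific literature review.** Nelson et al. (2022) analyzed a simplified model, with rewards linear in the beliefs, for known HMM parameters. Li and Stoltz (2026) introduced the model studied here. Their Theorem 4.2 gives a pseudo-regret of order $T^{7/8}$, polynomial in the inverse risk $1/\delta$, and is the best bound we know of in the literature. It assumes a belief estimation subroutine. They construct one for finite context sets when the emission and transition matrices have full rank and positive entries, with a burn-in time exponential in their conditioning. Azizzadenesheli et al. (2016) and Zhou et al. (2021) also rely on spectral estimation, for other benchmarks.

Abélès et al. (2025) and Buyukkalayci et al. (2026) use delays to obtain $\sqrt T$ regret under mixing noise and Markovian contexts, respectively. In both works the features are observed. Han et al. (2024) showed that *predicting* the next symbol of an HMM requires no identifiability, and that its complexity is $H(H+X)$ up to logarithms. Our results are a counterpart of theirs for decisions under bandit feedback.

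### Main Contributions; Comparison to Li and Stoltz (2026)

**Contribution 1: No belief estimation.** We prove the bounds stated in the abstract (Theorem 4.1). They involve no singular value, smallest entry or burn-in time. They need only an upper bound on the number of states, and the high-probability bound is logarithmic in $1/\delta$ under finite-variance noise. Under the exact assumptions of Li and Stoltz, on any context space, the same strategy improves $T^{7/8}$ to $\sqrt T$ (Theorem 4.2).

**Contribution 2: Lower bounds.** For a bounded number of actions, Theorem 4.3 identifies the minimax rates up to logarithmic factors:

$$\min\bigl\{T,\sqrt{\tau H(H+X)T}\bigr\}\ \text{ for the pseudo-regret},\qquad \sqrt{H(H+X)T}\ \text{ for the actual regret}.$$

Forgetting is thus necessary for one notion of regret and irrelevant to the other. We also show that the factor $\min\{K,d\}$ is necessary in the regime given in the abstract.

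### Outline

Section 2 describes the setting and Section 3 the strategy. Section 4 states the bounds and sketches their proofs. Complete proofs are in Appendices A–C.

## 2. Settings, Notation, and Regret Definitions

**Notation.** We write $[H]=\{1,\dots,H\}$ and $x_{s:t}=(x_s,\dots,x_t)$. For measures, $\|\cdot\|_1$ is the total variation norm. The pseudo-inverse of $\Sigma$ is $\Sigma^+$. The notation $\widetilde O$ hides logarithmic factors and the noise level.

### 2.1 Latent Dynamics and Learning Protocol

The states $h_t\in[H]$ form a Markov chain with initial law $\pi$ and transition matrix $M$. Given $h_t$, the context $x_t\in\mathcal X$ is drawn from $\nu_{h_t}$. The learner sees $x_t$, picks $a_t$ in a set $\mathcal A$ of $K$ actions, and observes only $r_t(a_t)$, where

$$r_t(a)=\varphi(a,x_t)^\top\theta^\star_{h_t}+\eta_t(a).$$

The map $\varphi:\mathcal A\times\mathcal X\to\mathbb R^d$ and the horizon $T$ are known. The parameters $\pi,M,\nu,\theta^\star$ are unknown.

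Let $\mathcal F_t$ be generated by all states, contexts, noises and draws of the learner up to round $t$. Given $\mathcal F_t$, future states and contexts follow the HMM started from $h_t$. We write $\mathbb E_t$ for the expectation given $(\mathcal F_{t-1},h_t,x_t)$. Under this conditioning, the learner's draw in round $t$ is independent of the noises $\eta_t(a)$.

The following restates Assumptions 2.1 and 2.3 of Li and Stoltz (2026).

**Assumption 2.1 (rewards).** There are known $C_\theta,C_\eta$ such that, for all $a,x,h,t$,

$$|\varphi(a,x)^\top\theta^\star_h|\le1,\quad\|\varphi(a,x)\|_2\le1,\quad\|\theta^\star_h\|_2\le C_\theta,\quad\mathbb E_t[\eta_t(a)]=0,\quad\mathbb E_t[\eta_t(a)^2]\le C_\eta.$$

We set $V=1+C_\eta$ and $\kappa=\min\{K,d\}$.

### 2.2 Two Notions of Regret

The beliefs are $b_t(h)=\mathbb P(h_t=h\mid x_{1:t})$. Let $\mu_t(a)=\sum_h b_t(h)\,\varphi(a,x_t)^\top\theta^\star_h$, and let $a_t^\star$ be a maximizer of $\mu_t$ depending only on $x_{1:t}$. The pseudo-regret and the actual regret are

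$$R_T=\sum_{t=1}^T\bigl(\mu_t(a^\star_t)-\mu_t(a_t)\bigr),\qquad R_T^{\rm act}=\sum_{t=1}^T\bigl(r_t(a^\star_t)-r_t(a_t)\bigr).$$

Their expectations may differ. A learner who tracks the state through recent rewards can earn more while departing from $a_t^\star$.

### 2.3 Forgetting on Average

For $s<t$, let $\rho_{s,t}=\|\mathbb P(h_t\in\cdot\mid h_s,x_{1:t})-b_t\|_1$.

**Assumption 2.2 (forgetting time $\tau\ge1$).** For all $1\le s<t\le T$, we have $\mathbb E[\rho_{s,t}]\le2e^{1-(t-s)/\tau}$.

Nelson et al. (2022) use a condition of this kind for their bound in expectation. Li and Stoltz (2026, Assumption 4.1) require more: for all context sequences, any two of the laws $\mathbb P(h_t\in\cdot\mid h_s=h,x_{s+1:t})$, $h\in[H]$, must be within $2\gamma^{t-s}$. Both $b_t$ and $\mathbb P(h_t\in\cdot\mid h_s,x_{1:t})$ lie in the convex hull of these laws. Their condition therefore gives $\rho_{s,t}\le2\gamma^{t-s}$, and implies ours with $\tau=1/(1-\gamma)$.

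## 3. Algorithm: Exponential Weights on Candidate Filters

### 3.1 Families of Belief Subroutines

A subroutine $\mathcal B$ maps each sequence $x_{1:t}$ to a distribution $\hat b_t$ on $[H]$. Its cumulative error is $\mathcal E(\mathcal B)=\sum_{t\le T}\|\hat b_t-b_t\|_1$. We use a finite family $\mathfrak B$ of subroutines, and we never need to learn which of them is accurate.

Here is our main example. Let $\mathcal S$ be an $\varepsilon$-net, for $\|\cdot\|_1$, of the distributions on $[H]$, of size at most $(3/\varepsilon)^H$. Let $\mathcal N$ be a finite set of distributions on $\mathcal X$ such that each $\nu_h$ is within $\varepsilon$ of some element. If $|\mathcal X|=X$, a net of size at most $(3/\varepsilon)^X$ does this for all HMMs. The *grid* $\mathfrak B_\varepsilon$ consists of the Bayes filters of all HMMs with parameters in $\mathcal S\times\mathcal S^H\times\mathcal N^H$. A filter outputs the uniform law on sequences of zero likelihood.

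**Lemma 3.1.** Some $\mathcal B\in\mathfrak B_\varepsilon$ satisfies $\mathbb E[\mathcal E(\mathcal B)]\le4\varepsilon T^2$.

### 3.2 The Strategy

Let $\Theta$ be the $H$-fold product of a $(1/T)$-net of the ball of radius $C_\theta$ in $\mathbb R^d$, with $|\Theta|\le(1+2C_\theta T)^{dH}$. An *expert* is a pair $i=(\mathcal B,\theta)\in\mathfrak B\times\Theta$, and $N$ is the number of experts. With a fixed tie-breaking rule, expert $i$ recommends

$$a_t^i\in\arg\max_{a\in\mathcal A}\ \sum_h\hat b_t(h)\,\varphi(a,x_t)^\top\theta_h.$$

This action depends only on $x_{1:t}$. We write $\varphi_t^i=\varphi(a_t^i,x_t)$.

> **Box A: Exponential weights on candidate filters**
>
> **Inputs:** family $\mathfrak B$; learning rate $\lambda>0$.
>
> **Initialization:** $w_1(i)=1/N$ for all $i$.
>
> **For** $t=1,\dots,T$, the learner:
> 1. Observes $x_t$ and sets $W_t=\sum_iw_t(i)$ and $q_t=w_t/W_t$;
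> 2. Draws $i_t\sim q_t$, plays $a_t=a_t^{i_t}$ and observes $r_t(a_t)$;
> 3. Computes $\Sigma_t=\sum_iq_t(i)\,\varphi_t^i(\varphi_t^i)^\top$ and, for each $i$,
> $$u_t(i)=\lambda^2V\,(\varphi_t^i)^\top\Sigma_t^+\varphi_t^i,\qquad z_t(i)=\lambda\,(\varphi_t^i)^\top\Sigma_t^+\varphi(a_t,x_t)\,r_t(a_t)\,\mathbf 1\{u_t(i)\le1\};$$
> 4. Sets $w_{t+1}(i)=w_t(i)L_t(i)$, where
> $$L_t(i)=\bigl(1+u_t(i)\bigr)\Bigl(z_t(i)+\sqrt{1+z_t(i)^2}\Bigr).$$

This is a variant of Exp4.P (Auer et al., 2002; Beygelzimer et al., 2011). The least-squares estimate and the bonus $u_t$ come from adversarial linear bandits (Bartlett et al., 2008). The map $z\mapsto z+\sqrt{1+z^2}$ replaces the exponential to handle heavy tails, in the manner of Catoni (2012).

## 4. Regret Bounds

Throughout, $\delta\in(0,1)$ and $\ell=\lceil\tau\ln(22T/\delta)\rceil$.

### 4.1 Regret Bound without Belief Estimation

**Theorem 4.1.** Let $|\mathcal X|=X$ and let Assumption 2.1 hold. Run Box A on the grid $\mathfrak B_\varepsilon$ with $\varepsilon=\delta/(16T^2)$, and set

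$$D=H(H+1+X)\ln\frac{48T^2}{\delta}+dH\ln(1+2C_\theta T)+\ln\frac4\delta.$$

**(a)** Under Assumption 2.2, the choice $\lambda=\sqrt{D/(7T(V\kappa+\ell))}$ ensures that, with probability at least $1-\delta$,

$$R_T\le22\sqrt{(V\kappa+\ell)DT}+2.$$

**(b)** For every HMM, the choice $\lambda=\sqrt{D/(7TV\kappa)}$ ensures that

$$\mathbb E[R_T^{\rm act}]\le5\sqrt{V\kappa DT}+3.$$

If Assumption 2.2 holds for an unknown $\tau$, this choice also gives $R_T\le22(V\kappa+\ell)\sqrt{DT/(V\kappa)}+2$ with probability at least $1-\delta$.

### 4.2 Regret Bound for General Context Spaces

Theorem 4.1 is a consequence of the following result.

**Theorem 4.2.** Let $\mathcal X$ be arbitrary, $\mathfrak B$ finite and $\lambda>0$, and let Assumption 2.1 hold.

**(a)** Under Assumption 2.2, with probability at least $1-3\delta/4$,

$$R_T\le\frac{4\ln(4N/\delta)}\lambda+28\lambda T(V\kappa+\ell)+2\min_{\mathcal B\in\mathfrak B}\mathcal E(\mathcal B).$$

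**(b)** For every HMM,

$$\mathbb E[R_T^{\rm act}]\le\frac{\ln N}\lambda+4\lambda V\kappa T+2+2\min_{\mathcal B\in\mathfrak B}\mathbb E[\mathcal E(\mathcal B)].$$

**Continuous contexts.** Theorem 4.1 holds on any context space, with $HX\ln(48T^2/\delta)$ replaced by $H\ln|\mathcal N|$ in $D$. For instance, for emissions that are Gaussian with identity covariance and bounded means in $\mathbb R^m$, the dimension $m$ takes the place of $X$.

**Comparison to Li and Stoltz (2026, Theorem 4.2).** Their Assumption 3.1 provides a subroutine whose cumulative error is $\widetilde O(\sqrt T)$ with probability at least $1-\delta/4$, up to a relabeling of the states. Let $\mathfrak B$ consist of its $H!$ relabelings. Then Theorem 4.2(a) gives $R_T=\widetilde O(\sqrt T)$ with probability at least $1-\delta$, under their assumptions alone.

They also ask whether $T^{3/4}$ is unavoidable in the simplified model $r_t(a)=\mu_t(a)+\eta_t(a)$. It is not: there, Theorem 4.2(a) holds with $\ell=1$ and no forgetting (Remark B.4).

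### 4.3 Lower Bounds

**Theorem 4.3.** There are universal constants $c,C>0$ with the following property. Let $H\ge C$, $X,K,d\ge2$, $C_\theta=C_\eta=1$ and $\kappa'=\min\{\kappa,H\}$. In each case below, there is a map $\varphi$ such that every strategy satisfies the stated bound on some instance obeying Assumptions 2.1 and 2.2.

**(a)** If $\min\{\tau,T\}\ge C\ln H$, then

$$\mathbb E[R_T]\ge\frac c{\ln H}\min\Bigl\{T,\sqrt{\tau H(H+X)T}\Bigr\}.$$

**(b)** If $\tau\ge C\ln^3H$ and $T\ge\kappa'^2H(H+\kappa'X)\ln H$, then

$$\mathbb E[R_T]=\mathbb E[R_T^{\rm act}]\ge\frac c{\ln^4H}\sqrt{H(H+\kappa'X)T}.$$

We may always assume $d\le KX$, by restricting to the span of the features. Theorem 4.1 with $\delta=1/T$ therefore gives the following minimax rates, up to logarithmic factors and in the ranges of Theorem 4.3.

| Regime | Pseudo-regret | Actual regret |
|---|---|---|
| $K$ bounded | $\min\{T,\sqrt{\tau H(H+X)T}\}$ | $\sqrt{H(H+X)T}$ |
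| $\kappa\le H\le X$ and $d\le X$ | $\min\{T,\sqrt{(\kappa+\tau)HXT}\}$ | $\sqrt{\kappa HXT}$ |

Assumption 2.2 is void for $\tau=T$, and part (a) then gives a linear lower bound. Forgetting thus cannot be dropped for the pseudo-regret.

### 4.4 Proof Sketches

**Upper bounds.** Box A competes with every expert in actual rewards, whatever the sequence of states. With Lemma 3.1, this proves the bounds on $R_T^{\rm act}$.

For the pseudo-regret, the difficulty is that $q_t$ carries information about $h_t$. Forgetting makes $q_{t-\ell+1}$ essentially uninformative, so it suffices to show that the weights move slowly. This use of stability follows Agarwal and Duchi (2013).

Adding up one-step movements would cost $\lambda\ell\sqrt{V\kappa}$. We instead control $\ell$ steps at once through a potential function, and obtain $\lambda(\ell+V\kappa)$. The additive form parallels the known cost of delays in adversarial bandits (Cesa-Bianchi et al., 2019).

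**Lower bounds.** An HMM can store a table of about $H(H+X)$ signs. In part (a), the belief aggregates about $\tau$ weak clues on a persistent hidden sign, and each clue can be read only with the table. In part (b), each action has its own table, the contexts are uniform, and an action pays only when a rare parity test succeeds. Only successes are informative, which slows learning by a factor equal to the number of actions.

## 5. Limitations and Future Work

Box A maintains $e^{O(D)}$ weights, whereas the strategy of Li and Stoltz is efficient given their subroutine. Polynomial time is unlikely in our generality, by the classical embedding of noisy parities in HMMs (Mossel and Roch, 2006).

Indeed, consider periods of $n$ rounds, each displaying a uniform bit. With $H=4n$ states, the chain can store the position, the current bit and the parity of a secret subset of the bits. The last reward of a period is $a\in\{\pm1\}$ times this parity, flipped with probability $1/4$. The state is a function of the contexts, so $\tau=1$. A polynomial-time strategy with expected regret $\mathrm{poly}(H)\,T^{1-c}$ would predict the noisy labels with accuracy close to $3/4$ after $\mathrm{poly}(n)$ periods. It would thus distinguish them from random labels.

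Three statistical questions remain open:

- The optimal dependence on $K$ and $d$ outside the two regimes above.
- Whether the factor $\sqrt\tau$ is achievable when $\tau$ is unknown.
- Whether Theorem 4.3 holds under the uniform forgetting condition of Li and Stoltz; we prove it only for Assumption 2.2.

## Appendix A. Proof of Lemma 3.1

Pick the grid HMM whose initial law, transition rows and emission laws are each within $\varepsilon$ of the true ones. The law of $(h_{1:t},x_{1:t})$ is a composition of $2t$ kernels. Replacing them one at a time shows that the two joint laws are within $2t\varepsilon$.

Let $p,\hat p$ be the two densities of $x_{1:t}$ with respect to a common measure. Pointwise,

$$p\,\|b_t-\hat b_t\|_1\le\|p\,b_t-\hat p\,\hat b_t\|_1+|p-\hat p|.$$

The two terms on the right integrate to the distances between the laws of $(h_t,x_{1:t})$ and of $x_{1:t}$, respectively. Hence $\mathbb E\|b_t-\hat b_t\|_1\le4t\varepsilon$, and we sum over $t\le T$. ∎

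## Appendix B. Proofs of Theorems 4.1 and 4.2

We assume $\lambda\le1/2$ until the final step, and write

$$g_t(i)=(\varphi_t^i)^\top\theta^\star_{h_t},\qquad\bar g_t(i)=\mu_t(a_t^i),\qquad\Delta(i)=\sum_{t=1}^T\bigl(g_t(i)-\langle q_t,g_t\rangle\bigr).$$

Both $g_t$ and $\bar g_t$ take values in $[-1,1]$.

### B.1 One Update

**Lemma B.1.** For all $t$ and $i$,

$$\langle q_t,u_t\rangle\le\lambda^2V\kappa,\qquad\mathbb E_t\bigl[1/L_t(i)\bigr]\le1-\lambda g_t(i),\qquad\mathbb E_t[L_t(i)]\le1+\lambda g_t(i)+3u_t(i).$$

*Proof.* We have $\langle q_t,u_t\rangle=\lambda^2V\operatorname{tr}(\Sigma_t^+\Sigma_t)$, and $\Sigma_t$ has rank at most $\kappa$. We now drop the indices.

If $u>1$, then $L=1+u$. Since $|\lambda g|\le1/2$, we get $1/L<1/2\le1-\lambda g$ and $L\le1+\lambda g+3u/2$.

Let $u\le1$. All weights are positive, so $\varphi_t^i$ lies in the range of $\Sigma_t$. As $\mathbb E_t[\varphi(a_t,x_t)r_t(a_t)]=\Sigma_t\theta^\star_{h_t}$, we get $\mathbb E_t[z]=\lambda g$. As $\mathbb E_t[r_t(a)^2]\le V$ for all $a$, we get

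$$\mathbb E_t[z^2]\le\lambda^2V(\varphi_t^i)^\top\Sigma_t^+\Sigma_t\Sigma_t^+\varphi_t^i=u.$$

The function $f(z)=z+\sqrt{1+z^2}$ satisfies $1/f(z)=f(-z)$ and $f(z)\le1+z+z^2/2$. Therefore,

$$\mathbb E_t[1/L]\le\frac{1-\lambda g+u/2}{1+u}\le1-\lambda g,\qquad\mathbb E_t[L]\le(1+u)\Bigl(1+\lambda g+\frac u2\Bigr)\le1+\lambda g+3u.\qquad∎$$

### B.2 Regret against the Experts

**Lemma B.2.** For each $i$,

$$\mathbb E\exp\Bigl(\tfrac12\bigl(\lambda\Delta(i)-3\lambda^2V\kappa T-\ln N\bigr)\Bigr)\le1.$$

*Proof.* Let

$$U=\prod_{t\le T}\frac{e^{\lambda g_t(i)}}{L_t(i)},\qquad U'=\prod_{t\le T}\frac{W_{t+1}}{W_t}\,e^{-\lambda\langle q_t,g_t\rangle-3\lambda^2V\kappa}.$$

Since $W_{t+1}/W_t=\langle q_t,L_t\rangle$, Lemma B.1 shows that the $t$-th factor of each product has $\mathbb E_t$-expectation at most $1$. Thus $\mathbb E\sqrt{UU'}\le1$ by the Cauchy–Schwarz inequality. Finally, $W_1=1$ and $W_{T+1}\ge N^{-1}\prod_tL_t(i)$, so $UU'\ge N^{-1}\exp(\lambda\Delta(i)-3\lambda^2V\kappa T)$. ∎

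### B.3 Stability over $\ell$ Rounds

**Lemma B.3.** Let $\omega=\lambda(\ell+V\kappa)$. For $s<t\le s+\ell$,

$$\mathbb E\bigl[\|q_t-q_{s+1}\|_1\mid\mathcal F_s\bigr]\le8\omega.$$

*Proof.* We may assume $\omega\le1/4$. Write $q=q_{s+1}$, which is $\mathcal F_s$-measurable. With operations taken componentwise, define

$$\Lambda_t=\prod_{n=s+1}^{t-1}L_n,\qquad\psi_t=\Lambda_t+\frac1{\Lambda_t}-2,\qquad Z_t=\langle q,\Lambda_t\rangle,\qquad\Psi_t=\langle q,\psi_t\rangle.$$

Then $q_t=q\Lambda_t/Z_t$, $Z_t\le\Psi_t+2$ and $\Psi_{s+1}=0$. Lemma B.1 gives

$$\mathbb E_t[\Psi_{t+1}]\le\Psi_t+\lambda\bigl\langle q,|\Lambda_t-1/\Lambda_t|\bigr\rangle+3Z_t\langle q_t,u_t\rangle.$$

By the inequality of arithmetic and geometric means,

$$\lambda|\Lambda_t-1/\Lambda_t|=\lambda\sqrt{\psi_t(\psi_t+4)}\le\frac{\psi_t}{2\ell}+\frac{\lambda^2\ell}2(\psi_t+4).$$

With $\beta=\lambda^2(\ell+3V\kappa)$, we obtain

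$$\mathbb E_t[\Psi_{t+1}]\le\Bigl(1+\frac1{2\ell}+\beta\Bigr)\Psi_t+2\beta.$$

Now $\ell\beta\le3\omega^2/2\le3/32$. Iterating at most $\ell$ times yields $\mathbb E[\Psi_t\mid\mathcal F_s]\le2\ell\beta\,e^{1/2+3/32}\le6\omega^2$.

Since $(\Lambda_t-1)^2=\Lambda_t\psi_t$,

$$\|q_t-q\|_1\le|1-Z_t|+\langle q,|\Lambda_t-1|\rangle\le2\langle q,|\Lambda_t-1|\rangle\le2\sqrt{Z_t\Psi_t}.$$

By the Cauchy–Schwarz inequality, the conditional expectation of the right-hand side is at most $2\sqrt{(2+6\omega^2)\,6\omega^2}\le8\omega$. ∎

### B.4 Proof of Theorem 4.2

Both bounds exceed $2T$ when $\lambda>1/2$, and so does bound (a) when $\lambda<1/T$. We exclude these trivial cases.

*Step 1: A good expert.* Fix $\theta\in\Theta$ with $\|\theta_h-\theta_h^\star\|_2\le1/T$ for all $h$. The expert $i=(\mathcal B,\theta)$ evaluates each $\mu_t(a)$ with error at most $\|\hat b_t-b_t\|_1+1/T$. Therefore,

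$$\sum_{t\le T}\bigl(\mu_t(a_t^\star)-\bar g_t(i)\bigr)\le2\mathcal E(\mathcal B)+2.\tag{1}$$

*Step 2: Part (b).* The actions $a_t^\star$ and $a_t^i$ depend only on $x_{1:t}$, so $\mathbb E[r_t(a_t^\star)]=\mathbb E[\mu_t(a_t^\star)]$ and $\mathbb E[g_t(i)]=\mathbb E[\bar g_t(i)]$. Also $\mathbb E[r_t(a_t)]=\mathbb E\langle q_t,g_t\rangle$. Hence $\mathbb E[R_T^{\rm act}]$ is the expectation of the left-hand side of (1) plus $\mathbb E[\Delta(i)]$. Lemma B.2 and Jensen's inequality give $\mathbb E[\Delta(i)]\le(\ln N)/\lambda+3\lambda V\kappa T$, which proves (b).

*Step 3: Decomposition for part (a).* Let $\mathcal L=\ln(4N/\delta)$ and

$$Y_t(i)=\bar g_t(i)-\bar g_t(i_t)-g_t(i)+\langle q_t,g_t\rangle\in[-4,4].$$

For every $i$,

$$R_T=\sum_{t\le T}\bigl(\mu_t(a_t^\star)-\bar g_t(i)\bigr)+\Delta(i)+\sum_{t\le T}Y_t(i).\tag{2}$$

By Lemma B.2, Markov's inequality and a union bound, with probability at least $1-\delta/4$,

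$$\Delta(i)\le3\mathcal L/\lambda+3\lambda V\kappa T\quad\text{for all }i.\tag{3}$$

*Step 4: Conditional means of $Y_t$.* Let $\xi_t=g_t-\bar g_t$, so that $\mathbb E_t[Y_t(i)]=\langle q_t,\xi_t\rangle-\xi_t(i)$. Fix $t>\ell$ and $s=t-\ell$. By the Markov property, the law of $h_t$ given $(\mathcal F_s,x_{s+1:t})$ is $\mathbb P(h_t\in\cdot\mid h_s,x_{1:t})$. Since the recommendations depend only on $x_{1:t}$, every component of $\mathbb E[\xi_t\mid\mathcal F_s]$ is at most $\mathbb E[\rho_{s,t}\mid\mathcal F_s]$ in absolute value.

Write $q_t=(q_t-q_{s+1})+q_{s+1}$. Lemma B.3 and $|\xi_t|\le2$ give

$$\mathbb E[Y_t(i)\mid\mathcal F_s]\le16\omega+2\,\mathbb E[\rho_{s,t}\mid\mathcal F_s].$$

By Assumption 2.2 and the choice of $\ell$, we have $\sum_{t>\ell}\mathbb E[\rho_{t-\ell,t}]\le2Te^{1-\ell/\tau}\le\delta/4$. By Markov's inequality, with probability at least $1-\delta/4$,

$$\sum_{t>\ell}\mathbb E[Y_t(i)\mid\mathcal F_{t-\ell}]\le16\omega T+2\quad\text{for all }i.\tag{4}$$

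*Step 5: Fluctuations of $Y_t$.* We use blocking (Yu, 1994). Split the terms $Y_t(i)-\mathbb E[Y_t(i)\mid\mathcal F_{t-\ell}]$, $\ell<t\le T$, into sums $S_1,\dots,S_\ell$ according to $t$ modulo $\ell$. Each sum has at most $T/\ell$ martingale increments, with conditional ranges of length $8$. By convexity and Hoeffding's lemma,

$$\mathbb E\,e^{\lambda(S_1+\dots+S_\ell)}\le\frac1\ell\sum_{r=1}^\ell\mathbb E\,e^{\lambda\ell S_r}\le e^{8\lambda^2\ell T}.$$

Thus, with probability at least $1-\delta/4$,

$$S_1+\dots+S_\ell\le8\lambda\ell T+\mathcal L/\lambda\quad\text{for all }i.\tag{5}$$

*Conclusion.* The first $\ell$ terms $Y_t(i)$ sum to at most $4\ell$. Substituting (1), (3), (4) and (5) into (2) gives, simultaneously for all $\mathcal B$,

$$R_T\le4\mathcal L/\lambda+\lambda T(19V\kappa+24\ell)+4\ell+4+2\mathcal E(\mathcal B).$$

Since $\lambda T\ge1$, we have $4\ell+4\le4\lambda T(\ell+V\kappa)$, and (a) follows. ∎

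**Remark B.4.** In the simplified model, replace $\theta^\star_{h_t}$ by $\sum_hb_t(h)\theta_h^\star$ throughout. Then $\xi_t=0$, so (4) holds with $\ell=1$ and without Assumption 2.2.

### B.5 Proof of Theorem 4.1

The sizes of the nets give $\ln(4N/\delta)\le D$. By Lemma 3.1, some $\mathcal B$ satisfies $\mathbb E[\mathcal E(\mathcal B)]\le\delta/4$, hence $\mathcal E(\mathcal B)\le1$ with probability at least $1-\delta/4$. Substitute the two values of $\lambda$ into Theorem 4.2, and use $8\sqrt7\le22$ and $\sqrt7+4/\sqrt7\le5$. ∎

## Appendix C. Proof of Theorem 4.3

Notation is local to this appendix. We write $\gtrsim$ for inequalities up to universal constants. We draw the instance at random and bound the average regret from below. Unused states are made unreachable.

We repeatedly use that a sign of mean $\pm\epsilon$ has Kullback–Leibler divergence between $\epsilon^2/2$ and $\epsilon^2$ from a fair sign.

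### C.1 Storing a Table in an HMM

Fix $k\ge1$ and let $n=2^k\max\{2^k,\lfloor X/2\rfloor\}$, so that

$$2^k(2^k+X)/4\le n\le2^k(2^k+X).$$

A *table* is a vector $v\in\{\pm1\}^n$. A *look-up* with hidden input $y\in\{\pm1\}$ is a run of rounds whose contexts encode bijectively a pair $(j,z)$, where $j$ is uniform on $[n]$ and $z=y\,v_j$.

**Lemma C.1.** A look-up can be performed in a fixed number $m\le2k+1$ of rounds, using at most $6\cdot2^k$ states per value of the data that the chain remembers, including $y$.

*Proof.* Write $j=(j',j'')$ with $j'\in\{0,1\}^k$. The chain first draws $j'$ bit by bit. Its state is the current prefix, which emits its last bit. This uses fewer than $2\cdot2^k$ states.

If $\lfloor X/2\rfloor\ge2^k$, one further state for each $j'$ emits the single symbol $(j'',y\,v_{j',j''})$, with $j''$ uniform.

Otherwise, the chain jumps from $j'$ to the binary word $(j'',y\,v_{j',j''})$ of length $k+1$, with $j''$ uniform. Each word is a state that emits its first letter and then deletes it. This uses fewer than $4\cdot2^k$ states. ∎

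### C.2 Proof of Part (a)

*Step 1: The instance.* Let $k$ be the largest integer with $26\cdot2^k\le H$, so that $n\gtrsim H(H+X)$. Time is divided into periods of length $P=m+1$. Set

$$J=\lfloor T/P\rfloor,\qquad B=\Bigl\lfloor\frac{\min\{\tau,T\}}{4P}\Bigr\rfloor,\qquad\epsilon=\frac1{100}\min\Bigl\{\sqrt{n/J},\,1/\sqrt B\Bigr\}.$$

For $C$ large enough, $B\ge1$; also $J\ge4B$.

The chain carries a hidden sign $\sigma$, initially uniform. The first round of each period displays a flag, which equals $1$ independently with probability $1/(2B)$. When it does, $\sigma$ is redrawn uniformly. The rest of the period is a look-up in a table $v$, with a fresh input $y$ of mean $\epsilon\sigma$. This takes at most $4+24\cdot2^k\le H$ states.

Actions are identified with signs, with duplicates if $K>2$. We take $\varphi(a,x)=ae_1$, $\theta_h^\star=\sigma e_1$ and no noise. The table $v$ is drawn uniformly.

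If a flag $1$ appears in $(s,t]$, then $\rho_{s,t}=0$. This interval contains at least $(t-s)/P-1$ flags, so

$$\mathbb E[\rho_{s,t}]\le2\exp\Bigl(-\frac{(t-s)/P-1}{2B}\Bigr)\le2e^{1-(t-s)/\tau}.$$

Thus Assumption 2.2 holds.

*Step 2: The regret of one round.* Let $t$ be the last round of a period whose index lies in $[2B,J]$. Let $r$ be the number of look-ups since the last flag $1$. The event $B\le r\le2B$ has probability

$$\Bigl(1-\frac1{2B}\Bigr)^{B-1}\Bigl(1-\Bigl(1-\frac1{2B}\Bigr)^{B+1}\Bigr)\ge\frac{1-e^{-1/2}}2\ge\frac16.$$

We condition on any flag sequence in this event. Let $(j_i,z_i)_{i\le r}$ be the outputs of these look-ups, and $S=\sum_iz_iv_{j_i}$ the sum of their inputs. Let $\epsilon'=\operatorname{artanh}\epsilon\in[\epsilon,2\epsilon]$. By Bayes' rule, $\mu_t(a)=a\tanh(\epsilon'S)$. The pseudo-regret of round $t$ is therefore

$$F=|\tanh(\epsilon'S)|-a_t\tanh(\epsilon'S).$$

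*Step 3: The past says little about $v$.* Let $\mathcal D$ consist of the learner's random seed and of the contexts and signs $\sigma$ before the last flag $1$. Let $\bar v_j=\mathbb E[v_j\mid\mathcal D]$. Comparing with the law in which all displayed signs $z$ are fair shows that $I(v;\mathcal D)\le J\epsilon^2$. The $v_j$ are independent, so

$$\frac1n\sum_j\mathbb E[\bar v_j^2]\le\frac2n\sum_jI(v_j;\mathcal D)\le\frac{2J\epsilon^2}n\le2\cdot10^{-4}.$$

*Step 4: Change of measure.* Let $\mathbb Q$ be the law in which the last $r$ inputs are fair signs. Under $\mathbb Q$, the current $\sigma$ and the pairs $(j_i,z_i)$ are independent, uniform, and independent of $(v,\mathcal D)$. The action $a_t$ is a function of these variables and of $\mathcal D$. Therefore,

$$\mathbb E_{\mathbb Q}[a_tS]=\mathbb E_{\mathbb Q}\Bigl[a_t\sum_iz_i\bar v_{j_i}\Bigr]\le\sqrt{\frac rn\sum_j\mathbb E[\bar v_j^2]}\le0.015\sqrt r.$$

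Under $\mathbb Q$, $S$ is a sum of $r$ fair signs. Thus $\mathbb E_{\mathbb Q}[S^2]=r$ and $\mathbb E_{\mathbb Q}[S^4]\le3r^2$, and Hölder's inequality gives $\mathbb E_{\mathbb Q}|S|\ge\sqrt{r/3}$. Using $|\tanh x-x|\le x^2$ and $\epsilon'\sqrt r\le0.03$, we get

$$\mathbb E_{\mathbb Q}[F]\ge\epsilon'\sqrt r\,(0.57-0.015)-2\epsilon'^2r\ge0.49\,\epsilon'\sqrt r.$$

Moreover, $\chi^2(\mathbb P\,\|\,\mathbb Q)=(1+\epsilon^2)^r-1\le4\cdot10^{-4}$ and $\mathbb E_{\mathbb Q}[F^2]\le4\epsilon'^2r$. By the Cauchy–Schwarz inequality,

$$\mathbb E[F]\ge\mathbb E_{\mathbb Q}[F]-0.04\,\epsilon'\sqrt r\ge\epsilon\sqrt B/3.$$

*Conclusion.* There are at least $J/2$ such rounds $t$, and the pseudo-regret of every round is nonnegative. Hence

$$\mathbb E[R_T]\ge\frac{J\epsilon\sqrt B}{36}\gtrsim\min\{\sqrt{nBJ},J\}\gtrsim\frac1P\min\{\sqrt{n\tau T},T\}.$$

Since $P=O(\ln H)$, part (a) follows. ∎

### C.3 Proof of Part (b)

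*Step 1: Parameters.* Let $A=2^p$ be the largest power of two not exceeding $\min\{\kappa,H/(C_1\ln^3H)\}$. Let $p'=3p+10$, and let $k$ be the largest integer with $48App'2^k\le H$. Choosing first $C_1$ and then $C$ large enough ensures $A\ge2$, $k\ge1$ and $n\ge4^k\ge200p$.

Periods now have length $P=pp'm=O(\ln^3H)$. Set

$$J=\lfloor T/P\rfloor,\qquad\epsilon=\frac A{32}\sqrt{\frac nJ},\qquad\zeta=2^{-10}A^{-4},\qquad\Gamma=e^{n/16}.$$

The condition on $T$ gives

$$A^4n\le A^2\cdot A2^k(A2^k+AX)\le\frac{\kappa'^2H(H+\kappa'X)}{48pp'}\le\frac{T}{48pp'\ln H}\le J.$$

In particular, $A\epsilon\le1$.

Let $\mathcal C\subset\{\pm1\}^n$ be a maximal set whose distinct elements satisfy $|\langle v,v'\rangle|\le n/2$. By Hoeffding's inequality, $|\mathcal C|\ge e^{n/8}/2$. Since $n\ge200p$, this implies $\Gamma/|\mathcal C|\le\zeta$.

*Step 2: The instance.* Draw tables $v^1,\dots,v^A$ independently and uniformly from $\mathcal C$. In each period, the chain draws a hidden $\alpha$ uniformly in $[A]$. It then performs $p$ blocks of $p'$ look-ups in $v^\alpha$, with independent fair inputs. It remembers:

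- the value of $\alpha$, the rank of the current look-up, and its input;
- the product of the inputs so far in the current block;
- whether all completed blocks had product $1$.

This takes at most $48App'2^k\le H$ states.

Let $\varphi(a,x)=e_a$ for $a\in[A]$; further actions duplicate action $1$. In the last round of a period, set $\theta_h^\star=A\epsilon\,e_\alpha$ if all $p$ blocks have product $1$. Set $\theta_h^\star=0$ in all other cases. Rewards are conditionally independent signs with these means, so Assumption 2.1 holds. Periods are independent and $\tau\ge P$, so Assumption 2.2 holds.

The contexts of period $e$ encode a word $c_e=(j_i,z_i)_{i\le pp'}$. This word is uniform, and independent of the past, of the tables and of $\alpha$. Define

$$F_v(c)=\prod_{\text{blocks }b}\frac12\Bigl(1+\prod_{i\in b}z_iv_{j_i}\Bigr)\in\{0,1\}.$$

Let $a_e$ be the last action of period $e$. Given the tables and everything observed before it, the last reward $r_e$ is a sign of mean $\epsilon F_{v^{a_e}}(c_e)$. The other rewards are independent fair signs, which we absorb into the learner's seed. It follows that

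$$\mathbb E[R_T]=\mathbb E[R_T^{\rm act}]=\epsilon\sum_{e\le J}\mathbb E\Bigl[\max_aF_{v^a}(c_e)-F_{v^{a_e}}(c_e)\Bigr].\tag{6}$$

*Step 3: Correlations.* For a uniform word $c$, we have $\mathbb E[F_v]=1/A$ and

$$\mathbb E[F_vF_{v'}]=A^{-2}\bigl(1+(\langle v,v'\rangle/n)^{p'}\bigr)^p.$$

For distinct $v,v'\in\mathcal C$, this gives

$$\operatorname{Cov}(F_v,F_{v'})\le A^{-2}\cdot2p\,2^{-p'}\le\zeta.\tag{7}$$

Two of the random tables coincide with probability $1/|\mathcal C|\le\zeta$. By Bonferroni's inequality,

$$\mathbb E\Bigl[\max_aF_{v^a}(c_e)\Bigr]\ge1-\binom A2(A^{-2}+2\zeta)\ge\frac12+\frac1{2A}-2^{-12}.\tag{8}$$

*Step 4: Early hits.* Fix $a\in[A]$. Let $\mathbb Q$ be the law in which the final rewards of action $a$ are fair signs. Under $\mathbb Q$, the table $v^a$ is independent of the observations. Define

$$L_e(v)=\prod_{e'\le e:\ a_{e'}=a}\bigl(1+\epsilon F_v(c_{e'})\,r_{e'}\bigr).$$

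On the $\sigma$-field of the tables, the seed and the observations of periods $1,\dots,e$, we have $d\mathbb P/d\mathbb Q=L_e(v^a)$. This remains true if $(c_{e+1},a_{e+1})$ is included. Let $\sigma_a$ be the first $e$ with $L_e(v^a)>\Gamma$.

A *hit* of $a$ is a period $e$ with $a_e=a$ and $F_{v^a}(c_e)=1$. It is *early* if $e\le\sigma_a$, and *late* otherwise. Let $S_a$ be the expected number of early hits of $a$.

Fix $e$, and put $\beta_v=L_{e-1}(v)\,\mathbf 1\{L_{e-1}(v)\le\Gamma\}/|\mathcal C|$ and $\bar\beta=\sum_{v\in\mathcal C}\beta_v$. Then $\beta_v\le\zeta$ and $\mathbb E_{\mathbb Q}[\bar\beta]\le1$. The probability of an early hit in period $e$ is at most

$$\mathbb E_{\mathbb Q}\Bigl[\mathbf 1\{a_e=a\}\sum_v\beta_vF_v(c_e)\Bigr]\le\frac{\mathbb P(a_e=a)}A+\mathbb E_{\mathbb Q}\Bigl|\sum_v\beta_v\Bigl(F_v(c_e)-\frac1A\Bigr)\Bigr|.$$

We bound the last term by a second-moment argument, as in statistical query lower bounds (Blum et al., 1994). The word $c_e$ is independent of the $\beta_v$. By (7), given the $\beta_v$, the second moment of the last sum is at most $\zeta\bar\beta^2+\zeta\bar\beta\le\zeta(\bar\beta+1)^2$. The last term is thus at most $2\sqrt\zeta$. Summing over $e$ and $a$,

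$$\sum_aS_a\le\frac JA+2AJ\sqrt\zeta=\frac{17J}{16A}.\tag{9}$$

*Step 5: Late hits.* Ville's inequality gives $\mathbb Q(\sigma_a\le J)\le1/\Gamma$. Only hits contribute to the divergence between $\mathbb P$ and $\mathbb Q$. On the $\sigma$-field stopped at $\sigma_a\wedge J$, this divergence is therefore at most $\epsilon^2S_a$.

We apply the data-processing inequality and the bound $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$ on the binary divergence (see Garivier et al., 2019). They give

$$\mathbb P(\sigma_a\le J)\le\frac{16}n\bigl(\epsilon^2S_a+\ln2\bigr).$$

Given the tables and the past, $F_{v^a}(c_e)=1$ with probability $1/A$. By (9), the expected total number of late hits is at most

$$\frac JA\sum_a\mathbb P(\sigma_a\le J)\le J\Bigl(\frac{17\epsilon^2J}{nA^2}+\frac{16\ln2}n\Bigr)\le0.08J.\tag{10}$$

*Conclusion.* We substitute (8), (9) and (10) into (6). Since $A\ge2$,

$$\mathbb E[R_T]\ge\epsilon J\Bigl(\frac12-\frac9{16A}-2^{-12}-0.08\Bigr)\ge\frac{\epsilon J}8=\frac{A\sqrt{nJ}}{256}.$$

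Finally, $A2^k\gtrsim H/\ln^2H$, $A\gtrsim\kappa'/\ln^3H$ and $J\gtrsim T/\ln^3H$. Therefore,

$$A^2nJ\ge\frac{A2^k(A2^k+AX)J}4\gtrsim\frac{H(H+\kappa'X)T}{\ln^8H},$$

which proves part (b). ∎
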